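# LIMITS TO ITERATIVE REFINEMENT OF THE NULL SPACE METHOD FOR THE EQUALITY CONSTRAINED LEAST SQUARES PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We determine the worst-case cost of refining the null space solution of a least squares problem with equality constraints. Let the generalized QR factorization have backward error $\epsilon$, and let $K$ bound the sum of the two standard condition numbers, with $\epsilon K\le 1/2$ and $\epsilon K^2\ge224$. We allow any randomized refinement, in exact arithmetic, that accesses the least squares matrix and the first block column of its factor through matrix–vector products. For real data with $n$ unknowns and $3n/4$ constraints, root mean square relative error $\tau\le1/K$ requires, and can be attained with, on the order of $\min\{n,\epsilon K^2\log(1/\tau)\}$ products. For Krylov-type refinements we also give an explicit example in IEEE arithmetic. Finally, we construct another factorization, computed with unit roundoff $u$, for which polylogarithmically many exact products suffice once $uK$ is below the reciprocal of a polynomial in the dimensions.

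*Key words:* Constrained least squares problem, null space method, iterative refinement, generalized QR factorization, lower bound.

*AMS subject classification:* 65F20, 65G50, 65Y20.

## 1 The LSE problem.

Let $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{p\times n}$, with $m+p\ge n>p\ge1$. Our subject is the problem

$$\text{LSE}:\qquad \min_{Bx=d}\|b-Ax\|,\tag{1.1}$$

where $\|\cdot\|$ is the 2-norm. The solution $x$ is unique under the conditions

$$\operatorname{rank}(B)=p,\qquad \operatorname{null}(A)\cap\operatorname{null}(B)=\{0\},\tag{1.2}$$

which we impose throughout. We scale $(A,b)$ and $(B,d)$ so that $1\le\|A\|,\|B\|\le5$, and write

$$r=b-Ax,\quad P=I-B^+B,\quad M=(AP)^+,\quad N=B_A^+=(I-MA)B^+.$$

Then $x=Mb+Nd$ [9]. From $PM=M$ and $MAP=P$ we obtain

$$MA+NB=I,\qquad BN=I,\qquad (AN)^TAP=0.\tag{1.3}$$

When $r=0$ the first order sensitivity of $x$ is bounded by a small multiple of

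$$\kappa=\|A\|\,\|M\|+\|B\|\,\|N\|.$$

The two terms are the 2-norm versions of the condition numbers $\kappa_B(A)$ and $\kappa_A(B)$.

Cox and Higham [7] proved that the null space method is stable and derived a first order error bound for it, which is at most $2\sqrt n\,\kappa u$ when $r=0$. We ask how far the computed solution can be improved without factorizing again. For linear systems and unconstrained least squares problems, refinement with accurate residuals converges rapidly when $u$ times the matrix condition number is small [2]. Refinement for the LSE problem goes back to Björck and Golub [4] and was studied further by Gulliksson [12]. Gao, Ma and Shao [10] develop classical and GMRES-based refinement from the null space factors. These works treat particular iterations, and we know of no published lower bound for refinement of the LSE problem.

We show that with the null space factors the decisive quantity is $u\kappa^2$, even for problems with zero residual. Refinement can therefore be ineffective when $\kappa$ is not much larger than $u^{-1/2}$, and neither Krylov acceleration nor randomization removes the difficulty.

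In Section 2 we define the class of refinements and prove an upper bound on their cost. Section 3 constructs the hard problems, including one with floating point data. Section 4 proves a matching lower bound for the whole class, using real data and the standard model of rounding. In Section 5 we show that a different working precision factorization avoids the square.

## 2 The null space method and its refinement.

The GQR form of the null space method computes a generalized QR factorization of nearby data:

$$U^T(A+\Delta A)Q=\begin{bmatrix}L_{11}&0\\L_{21}&L_{22}\end{bmatrix},\quad (B+\Delta B)Q=[\,S\ \ 0\,],\quad \|\Delta A\|,\|\Delta B\|\le\epsilon.\tag{2.1}$$

Here $Q$ and $U$ are orthogonal, and $S$ and $L_{22}$ are lower triangular of orders $p$ and $n-p$. With Householder transformations and the standard model $fl(y\operatorname{op}z)=(y\operatorname{op}z)(1+\delta)$, $|\delta|\le u$, we can take $\epsilon$ to be $u$ times a polynomial in the dimensions [7, (3.2), (3.3)]. Replacing the stored, nearly orthogonal $Q$ and $U$ by their polar factors changes only this polynomial.

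A *refinement with $k$ products* is an algorithm with the following resources.

- It is given $\epsilon$, a bound $K\ge\kappa$, and all of $B$, $b$, $d$, $Q$, $U$, $S$ and $L_{22}$.
- It may use random numbers and any amount of exact arithmetic.
- On at most $k$ occasions it may multiply an adaptively chosen vector by $A$, $L_{11}$, $L_{21}$ or one of their transposes.

Forming a residual of the augmented system [7, (4.4)] and solving for a correction with (2.1) costs a bounded number of products. The class therefore contains classical refinement and all Krylov methods preconditioned in this way, with the rounding errors of the refinement phase removed.

THEOREM 2.1. *If $\epsilon K\le1/2$ and $0<\tau<1$, a deterministic refinement with $O((1+\epsilon K^2)\log(K/\tau))$ products attains $\|x-\widehat x\|\le\tau\|x\|$. The implied constant is absolute.*

PROOF. Let $Q_2$ comprise the last $n-p$ columns of $Q$, and put $Z=PQ_2$. Since $Q_2-Z=-B^+\Delta BQ_2$ and $\|B^+\|\le\|N\|\le K$, we have $\|Q_2-Z\|\le\epsilon K\le1/2$. Hence $Z$ is a basis for $\operatorname{null}(B)$, and for all $y$

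$$\|AZy\|\ge\frac{\|y\|}{2K},\qquad \bigl|\,\|AZy\|-\|L_{22}y\|\,\bigr|\le6\epsilon K\|y\|.$$

Choose a square $R$ with $R^TR=L_{22}^TL_{22}+(6\epsilon K)^2I$. Then

$$\|AZy\|\le\sqrt2\,\|Ry\|,\qquad \|Ry\|\le\|AZy\|+12\epsilon K\|y\|\le(1+24\epsilon K^2)\|AZy\|.$$

Thus $AZR^{-1}$ has condition number at most $\chi=\sqrt2(1+24\epsilon K^2)$.

Apply conjugate gradients, starting from zero, to the normal equations for $\min_w\|(b-AB^+d)-AZR^{-1}w\|$, and set $x_i=B^+d+ZR^{-1}w_i$. Each step takes two products, and the standard bound [3, Section 7.4] gives

$$\|A(x-x_i)\|\le2e^{-2i/\chi}\|APx\|.$$

As $x-x_i\in\operatorname{null}(B)$, it follows that $\|x-x_i\|\le10Ke^{-2i/\chi}\|x\|$. □

## 3 A family of hard problems.

An error $\epsilon$ in $B$ can rotate its null space through an angle of order $\epsilon K$. The restriction of $A$ to the null space then changes by a similar amount, while its smallest singular value may be only $1/K$. We arrange for the change to be orthogonal to $\operatorname{range}(AP)$, so that $\kappa$ does not register it, and for it to turn $L_{22}$ into a multiple of the identity.

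Let $D\in\mathbb R^{l\times l}$ be orthogonal, and let $1/2\le q\le1$, $0<\sigma\le1$ and $0<t\le1/4$. Put

$$\epsilon=\sigma t,\qquad C=\sqrt q\,(I+D),\qquad E=I-qD,\qquad\theta=(1+q)^2,$$

and suppose that $E$ is nonsingular. The matrices $C$, $E$ and their transposes all commute, and $C^TC+E^TE=\theta I$. Define

$$A=\begin{bmatrix}0&EC&I&0\\ \theta tI&C^TC&0&0\end{bmatrix},\quad
B=\begin{bmatrix}0&0&0&I\\ \epsilon I&\sigma I&0&I\\0&0&I&0\end{bmatrix},\quad
b=\begin{bmatrix}-Ce_1\\E^Te_1\end{bmatrix},\quad d=0.\tag{3.1}$$

Thus $n=4l$, $p=3l$ and $m=2l$. Zero rows can be placed on top of $A$ and $b$ without affecting anything below, so every $m\ge n/2$ is covered.

LEMMA 3.1. *The problem* (3.1) *satisfies* (1.2) *and our scaling assumption. Moreover,*

$$r=0,\qquad x=t^{-1}ZE^{-1}e_1,\qquad \kappa\le\frac4\sigma+\frac{7\|E^{-1}\|}{t},$$

*where $Z=[\,I\ \ {-tI}\ \ 0\ \ 0\,]^T$.*

PROOF. The matrix $B$ has full rank, $1\le\|B\|\le2$, and $\operatorname{null}(B)=\operatorname{range}(Z)$. The second block column of $A$ has norm $\sqrt\theta\,\|C\|\le4$ and the rest of $A$ has norm 1, so $1\le\|A\|\le5$. We have

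$$AZ=t\,\Gamma E,\qquad \Gamma=\begin{bmatrix}-C\\E^T\end{bmatrix},\qquad\Gamma^T\Gamma=\theta I,\qquad b=\Gamma e_1.$$

This gives (1.2), the formulae for $r$ and $x$, and

$$\|M\|=\frac{\sqrt{1+t^2}\,\|E^{-1}\|}{t\sqrt\theta}\le\frac{\|E^{-1}\|}t.$$

For any $g=(g_1,g_2,g_3)$, the vector $y=(0,(g_2-g_1)/\sigma,g_3,g_1)$ satisfies $By=g$ and $\|y\|\le2\|g\|/\sigma$. By (1.3), $Ng=y-MAy$. The second block column of $A$ is orthogonal to $\operatorname{range}(\Gamma)=\operatorname{range}(AP)$, because $-C^TEC+EC^TC=0$. Therefore $M$ annihilates that column, and $\|MAy\|\le\|M\|\|g_3\|$. Hence $\|N\|\le2/\sigma+\|M\|$, and the bound on $\kappa$ follows. □

Next we follow the Householder algorithm of [7, Section 2] on these data. We use the usual choice of sign, and omit a transformation when it has nothing to annihilate. Performing such transformations would only change signs.

LEMMA 3.2. *Suppose that $fl(\epsilon+1)=1$, $fl(\epsilon-1)=-1$, and all other operations are exact. Then the computed factors of* (3.1) *are $U=I$,*

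$$Q=\begin{bmatrix}0&0&0&-I\\0&I&0&0\\0&0&I&0\\-I&0&0&0\end{bmatrix},\qquad S=\begin{bmatrix}-I&0&0\\-I&\sigma I&0\\0&0&I\end{bmatrix},$$

$$L_{11}=[\,0\ \ EC\ \ I\,],\qquad L_{21}=[\,0\ \ C^TC\ \ 0\,],\qquad L_{22}=-\theta tI.$$

*They satisfy* (2.1) *with $\Delta A=0$ and $\|\Delta B\|=\epsilon$.*

*If $\epsilon=u/4$, this computation is permitted by the standard model. If in addition the data are floating point numbers, it is the computation performed in binary IEEE arithmetic with rounding to nearest, barring underflow.*

PROOF. For $i\le l$, row $i$ of $B$ is $e_{3l+i}^T$, so the $i$th transformation is $I-vv^T$ with $v=e_i+e_{3l+i}$. It acts on the entries $(\alpha,\beta)$ in positions $i$ and $3l+i$ of a row by

$$s=fl(\alpha+\beta),\qquad(\alpha,\beta)\leftarrow(fl(\alpha-s),\,fl(\beta-s)).$$

The only nonzero pairs that occur are $(0,1)$, $(\epsilon,1)$ and $(\theta t,0)$. They become $(-1,0)$, $(-1,0)$ and $(0,-\theta t)$, respectively. After these $l$ steps both matrices have the required triangular form. The result is the exact factorization for $A$ and for $B$ with its block $\epsilon I$ deleted.

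Finally, $u/4\pm1$ rounds to $\pm1$, and every other operation has a representable result when the data are representable. □

Note that $B$, $Q$, $U$, $S$ and $L_{22}$ do not depend on $D$.

Call a refinement *linear* if it builds its output from $b$ and $d$ using only its $k$ products and the following operations: linear combinations with arbitrary coefficients; splitting and stacking vectors conformably with (2.1); and multiplication by $B$, $Q$, $U$, $S^{\pm1}$, $L_{22}^{\pm1}$ and their transposes. Classical refinement and GMRES preconditioned by (2.1) are linear.

THEOREM 3.3. *Let $n$ be a multiple of $4$ with $nu\le1/4$. There is an LSE problem with floating point data, $r=0$ and $\kappa\le9\sqrt{n/u}$ with the following property. If it is factorized as in Lemma* 3.2 *in IEEE arithmetic, then every linear refinement with $k$ products has*

$$\frac{\|x-\widehat x\|^2}{\|x\|^2}\ge1-\frac{16k+12}{n}.$$

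PROOF. Take $q=1$ and $\epsilon=u/4$, and define $D$ by $De_i=e_{i+1}$ for $i<l$ and $De_l=-e_1$. Let $\sigma$ be the power of 2 in $(\frac13\sqrt{u/l},\frac23\sqrt{u/l}\,]$. Then $t=\epsilon/\sigma\le1/4$, and all the data are small integers or powers of 2.

Since $D^l=-I$, we have $E^{-1}=\frac12\sum_{i=0}^{l-1}D^i$. Thus $\|E^{-1}\|\le l/2$, and Lemma 3.1 gives $\kappa\le4/\sigma+14l\sigma/u\le9\sqrt{n/u}$. Also $E^{-1}e_1=\frac12(1,\dots,1)^T$, so each block of $x$ is a constant vector.

Every block of a matrix that can be applied free of charge is a multiple of $I$. Every block of $A$, $L_{11}$ and $L_{21}$ is a combination of the powers $D^i$ with $|i|\le2$. By induction, each block of $\widehat x$ lies in $\operatorname{span}\{D^ie_1:|i|\le2k+1\}$. At most $4k+3$ of its $l$ entries are therefore nonzero, which gives the bound. □

The last step is the familiar locality argument for iterative methods; see [14].

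For example, take $u=2^{-53}$, $n=8192$ and $\sigma=2^{-33}$. Lemma 3.1 gives $u\kappa<7.2\times10^{-6}$, yet the relative error still exceeds $0.7$ after 255 products. This does not contradict [7], whose error bound omits terms of order $u^2$. Here $\kappa$ refers to the exact data. Its counterpart for the computed factors is of order $1/u$, as can be seen from $L_{22}^{-1}L_{21}S^{-1}$.

## 4 A lower bound for all refinements.

An algorithm that recognized the matrix $D$ of Theorem 3.3 could simply write down $x$. To deal with arbitrary algorithms we choose $D$ at random.

Lower bounds for randomized linear system solvers are given in [5, 6, 8, 15]. We use the technique of conditioning on the unexplored part of a random matrix [5], which Dereziński, Epperly and Meyer apply to Haar matrices and one-sided products [8, Theorem 3.1]. We need a two-sided bound for the particular matrix $I-qD$, in dimension proportional to the number of products, and we prove it directly. The matrix $\Theta_i$ in the proof is a value of the characteristic function of a partial isometry [16].

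LEMMA 4.1. *Let $D\in\mathbb C^{\nu\times\nu}$ be a Haar distributed unitary matrix, let $0<q<1$, and put $z=(I-qD)^{-1}e_1$. If a possibly randomized algorithm computes $\widehat z$ from $j\le\nu/2-1$ adaptive products with $D$ or $D^*$, then*

$$\mathbb E\|\widehat z-z\|^2\ge q^{4j+2}e^{-4j/\nu}\,\mathbb E\|z\|^2.$$

PROOF. By conditioning on its random numbers we may assume the algorithm is deterministic. We may also remove from each query the component whose image is already known, and replace a redundant query by a new one. After $i$ products the algorithm then knows orthonormal sets $v_1,\dots,v_i$ and $w_1,\dots,w_i$ with $Dv_h=w_h$. Let $\mathcal V_i$ and $\mathcal W_i$ be their orthogonal complements, of dimension $\mu=\nu-i$, and let $D_i=\sum_{h\le i}w_hv_h^*$.

By induction and the invariance of Haar measure, $D-D_i$ is, conditionally on the history, a Haar isometry from $\mathcal V_i$ onto $\mathcal W_i$. In the next step one of the unit vectors $v\in\mathcal V_i$, $w\in\mathcal W_i$ is chosen by the algorithm and the other is uniformly distributed. We will average over the phase of the random vector, using

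$$\frac1{2\pi}\int_0^{2\pi}\log|\alpha+\beta e^{\mathrm i\psi}|\,d\psi=\log\max(|\alpha|,|\beta|).\tag{4.1}$$

Let $\Pi_i$ be the orthogonal projector onto $\mathcal V_i$, and define

$$R_i=(I-qD_i)^{-1},\qquad\phi_i=\Pi_iR_ie_1,\qquad\Theta_i=q\Pi_iR_i|_{\mathcal W_i}:\mathcal W_i\to\mathcal V_i.$$

If $w\in\mathcal W_i$ and $y=qR_iw$, then $y=q(w+D_iy)$, so that $\|y\|^2=q^2(\|w\|^2+\|y\|^2-\|\Pi_iy\|^2)$. As $\|\Pi_iy\|\le\|y\|$, this implies $\|\Theta_i\|\le q$.

Drop the subscript $i$ and put $a=v^*\Theta w$. The Sherman–Morrison formula gives

$$\phi_{i+1}=\Pi_{i+1}\Bigl(\phi+\frac{\Theta w\,v^*\phi}{1-a}\Bigr),\qquad
\Theta_{i+1}=\Pi_{i+1}\Bigl(\Theta+\frac{\Theta w\,v^*\Theta}{1-a}\Bigr)\Big|_{\mathcal W_{i+1}}.\tag{4.2}$$

Write $\mathbb E_i$ for expectation conditional on the first $i$ products. Since $|a|<1$, (4.1) gives $\mathbb E_i\log|1-a|=0$.

First we bound the determinant. In orthonormal bases beginning with $v$ and $w$, $\Theta_{i+1}$ is the Schur complement of the leading entry of $\Theta-vw^*$. Hence

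$$|\det\Theta_{i+1}|=|\det\Theta|\,\frac{|1-w^*\Theta^{-1}v|}{|1-a|}.$$

Starting from $\Theta_0=qI$ and using (4.1), we find that every $\Theta_i$ is almost surely nonsingular and

$$\mathbb E\log|\det\Theta_i|\ge\nu\log q.\tag{4.3}$$

Next we show that, for $i<j$,

$$\mathbb E_i\log\frac{\|\phi_{i+1}\|^2}{\|\phi\|^2}\ge\frac{2(\log|\det\Theta|-1)}{\mu-2}.\tag{4.4}$$

This also shows inductively that $\phi_i\ne0$ almost surely. By homogeneity we can take $\|\phi\|=1$.

Suppose that the product is with $D^*$, so that $v$ is random. From (4.2),

$$(1-a)\phi^*\phi_{i+1}=1-|v^*\phi|^2+\bigl[(v^*\phi)\phi^*\Theta w-v^*\Theta w\bigr].$$

The term in brackets is linear in $v^*$, and $1-|v^*\phi|^2$ has the $\mathrm{Beta}(\mu-1,1)$ distribution. By (4.1), the left side of (4.4) is at least $2\,\mathbb E_i\log(1-|v^*\phi|^2)=-2/(\mu-1)$. This suffices, because $|\det\Theta|\le1$.

Suppose instead that the product is with $D$, so that $w$ is random. Write $\phi=\alpha v+\beta f$, where $f\in\mathcal V_i$ is a unit vector orthogonal to $v$ and $|\alpha|^2+|\beta|^2=1$. Let $T$ be $\Theta$ followed by the projector onto $\{v,f\}^\perp$. Resolving (4.2) along $f$ and orthogonally to it gives

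$$|1-a|^2\|\phi_{i+1}\|^2\ge|\beta|^2|1+\zeta(w)|^2+|\alpha|^2\|Tw\|^2,$$

where $\zeta$ is linear and the first term is omitted if $\beta=0$. By concavity of the logarithm and (4.1), the left side of (4.4) is at least $|\alpha|^2\,\mathbb E_i\log\|Tw\|^2$.

Let $s_1,\dots,s_{\mu-2}$ be the nonzero singular values of $T$. Interlacing and $\|\Theta\|\le1$ give $\prod_hs_h\ge|\det\Theta|$. Let $w'$ contain the coordinates of $w$ along the corresponding right singular vectors. By concavity again,

$$\log\|Tw\|^2\ge\log\|w'\|^2+\sum_h\frac{|w'_h|^2}{\|w'\|^2}\log s_h^2.$$

Each weight in the sum has mean $1/(\mu-2)$. Also $\|w'\|^2$ is $\mathrm{Beta}(\mu-2,2)$, so its logarithm has mean $-1/(\mu-2)-1/(\mu-1)$. Thus $\mathbb E_i\log\|Tw\|^2$ is at least the right side of (4.4). That quantity is negative and $|\alpha|\le1$, so (4.4) follows.

For $i<j$ we have $\mu-2\ge\nu/2$. Summing (4.4), and using (4.3), $\phi_0=e_1$ and Jensen's inequality, we obtain

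$$\mathbb E\|\phi_j\|^2\ge q^{4j}e^{-4j/\nu}.\tag{4.5}$$

It remains to relate $\phi_j$ to the error. The vector $(I-qD_j-q\xi(D-D_j))^{-1}e_1$ is analytic in $\xi$ for $|\xi|\le1$, and it has the conditional distribution of $z$ whenever $|\xi|=1$. Hence $\mathbb E_jz=y$, where $y=R_je_1$. Taking norms in $z-e_1=qDz$ and $y-e_1=qD_jy$ gives

$$(1-q^2)\|z\|^2=2\operatorname{Re}e_1^*z-1,\qquad(1-q^2)\|y\|^2=2\operatorname{Re}e_1^*y-1-q^2\|\phi_j\|^2.$$

Therefore

$$\mathbb E_j\|\widehat z-z\|^2\ge\mathbb E_j\|z\|^2-\|y\|^2=\frac{q^2\|\phi_j\|^2}{1-q^2}.$$

The case $j=0$ of the same identities gives $\mathbb E\|z\|^2=1/(1-q^2)$, and (4.5) completes the proof. □

THEOREM 4.2. *Let $n$ be a multiple of $8$, $p=3n/4$ and $m\ge n/2$, and suppose that $\epsilon K\le1/2$ and $\epsilon K^2\ge224$. For every refinement with $k\le n/48-1$ products there are an LSE problem with real data, $r=0$ and $\kappa\le K$, and a factorization* (2.1)*, such that*

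$$\frac{(\mathbb E\|x-\widehat x\|^2)^{1/2}}{\|x\|}\ge\exp\Bigl(-(k+1)\Bigl(\frac{1000}{\epsilon K^2}+\frac{48}n\Bigr)\Bigr).$$

*The expectation is over the random numbers of the algorithm. The factorization is a possible result of the Householder algorithm in the standard model with $u=4\epsilon$.*

PROOF. In (3.1) take

$$\sigma=8/K,\qquad t=\epsilon K/8,\qquad\omega=\epsilon K^2/112\ge2,\qquad q=1-1/\omega.$$

The hypotheses imply $K\ge448$, so these values are admissible. For every orthogonal $D$ we have $\|E^{-1}\|\le\omega$, and Lemma 3.1 gives $\kappa\le K/2+K/2$. We use the factors of Lemma 3.2.

Identify $\mathbb R^l$ with $\mathbb C^\nu$, where $\nu=n/8$, and let $D$ be Haar unitary. Of the data given to the refinement only $b$ depends on $D$, and it can be formed with two products with $D$ or $D^*$. Each product made by the refinement can be simulated with three more. Indeed, it requires either $E(Cy)$ and $C^T(Cy)$, or $C^T(E^Ty_1+Cy_2)$. The total is $j=3k+2\le\nu/2-1$.

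By Lemma 3.1, $x=t^{-1}Zz$, and $Z/\sqrt{1+t^2}$ has orthonormal columns. Hence $\widehat z=tZ^T\widehat x/(1+t^2)$ satisfies

$$\frac{\|z-\widehat z\|}{\|z\|}\le\frac{\|x-\widehat x\|}{\|x\|}.$$

The inequality of Lemma 4.1 holds on average over $D$, so it holds for at least one fixed $D$. For that $D$ the root mean square relative error is at least $q^{6k+5}e^{-(6k+4)/\nu}$. The result follows from $\log(1/q)\le2(\log2)/\omega$. □

COROLLARY 4.3. *Let $m,n,p,\epsilon,K$ be as in Theorem* 4.2*, and let $0<\tau\le1/K$. Let $k_*$ be the least number of products with which some refinement attains root mean square relative error at most $\tau$ for all problems with $\kappa\le K$ and all factorizations* (2.1)*. Then $k_*+1$ lies between two positive absolute constant multiples of*

$$\min\{n,\ \epsilon K^2\log(1/\tau)\}.$$

PROOF. If $k_*+1\le n/48$, then Theorem 4.2 gives

$$\frac{1000(k_*+1)}{\epsilon K^2}\ge\log(1/\tau)-1\ge\tfrac12\log(1/\tau).$$

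For the upper bound, use Theorem 2.1 or recover $A$ with $n$ products. □

## 5 A factorization that avoids the square.

The lower bound concerns the factors (2.1), and we now show that it does not extend to all working precision factorizations.

Let $J=[A^T\ B^T]^T$. By (1.3), $NB$ is an orthogonal projector in the inner product $(Jy)^T(Jz)$. We will find a basis, nearly orthonormal in this inner product, in which the upper triangle of the projector can be computed accurately. Symmetry then supplies the lower triangle.

Given $K\ge\kappa$, set $\eta=\sqrt{uK}$ and $\gamma=\sqrt{u/K}$, so that $\gamma K=u/\gamma=\eta$. The following steps are carried out in working precision.

1. Compute the $n\times n$ triangular factor $R$ in a QR factorization of $J$.
2. Solve $TR=[B^T\ \gamma I]^T$ for $T$ by substitution. Compute the thin SVD $T=X\Sigma V^T$, with $\sigma_1\ge\dots\ge\sigma_n$, and let $X_1$ comprise the first $p$ rows of $X$.
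3. Form the symmetric matrix $\Omega$ with $\Omega_{ij}=(X_1^TX_1)_{ij}\,\sigma_j/\sigma_i$ for $i\le j$.
4. Compute orthonormal eigenvectors $W\in\mathbb R^{n\times p}$ for the $p$ largest eigenvalues of $\Omega$.
5. Compute a QR factorization $Q_GR_G$ of $X_1\Sigma W$.

From now on these symbols denote the computed matrices. We write $O_*(\delta)$ for a quantity whose norm is at most $\delta$ times a fixed polynomial in $m+p$; plain $O(\cdot)$ has an absolute constant.

We assume that each decomposition is backward stable in the usual sense. That is, its computed orthogonal factors are within $O_*(u)$ of matrices with orthonormal columns, which give an exact decomposition of the input after a relative perturbation $O_*(u)$. See [13, Theorem 19.4] and [1, Sections 4.7, 4.9]. Substitution likewise solves a system whose matrix has relative perturbation $O_*(u)$ [13, Theorem 8.5].

Define, without forming the products,

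$$F^{-1}=R^{-1}V,\qquad Y=F^{-1}W,\qquad G^{-1}=R_G^{-1}Q_G^T,$$

$$N_s=YG^{-1}\sum_{h=0}^{s-1}(I-BYG^{-1})^h,\qquad P_s=I-N_sB,\qquad M_s=P_sF^{-1}F^{-T}P_s^TA^T.$$

The solution is computed by the following projected iteration (compare [11]):

$$x_0=N_sd,\qquad x_{i+1}=x_i+M_s(b-Ax_i).\tag{5.1}$$

THEOREM 5.1. *Under the stability assumptions above there is a polynomial $f$ in $m+p$ with the following property. Let $\rho=f\sqrt{uK}\le1/2$ and $0<\tau<1$, and put*

$$\Lambda=1+\frac{\log(K/\tau)}{\log(1/\rho)}.$$

*For suitable $i,s=O(\Lambda)$, the iteration* (5.1)*, run in exact arithmetic with the computed factors, gives*

$$\|x-x_i\|\le\tau(\|x\|+\|r\|).$$

*It uses $O(\Lambda^2)$ matrix–vector products and triangular solves in all.*

PROOF. By taking $f$ large enough we can make each $O_*(\eta)$ term below smaller than any prescribed constant multiple of $\rho$.

From (1.3), $\|y\|\le K\|Jy\|$ for all $y$. Step 1 therefore gives

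$$\|F\|=O(1),\qquad\|F^{-1}\|=O(K),\qquad H:=(JF^{-1})^TJF^{-1}=I+O_*(\eta^2).$$

The projector $\Pi=FNBF^{-1}$ is orthogonal in the inner product defined by $H$, so

$$\|\Pi\|\le1+O_*(\eta^2),\qquad\Pi-\Pi^T=O_*(\eta^2).\tag{5.2}$$

In step 2 we have $TR=[B^T\ \gamma I]^T+O_*(u)(1+\|T\|)$ and $\|[B^T\ \gamma I]^TR^{-1}\|=O(1)$. It follows that $\|T\|=O(1)$ and

$$\widetilde X\Sigma F=\begin{bmatrix}B\\\gamma I\end{bmatrix}+O_*(u),\tag{5.3}$$

where $\widetilde X=X+O_*(u)$ has orthonormal columns. Hence $\|(\Sigma F)^{-1}\|\le2/\gamma$, $\sigma_1=O(1)$ and $1/\sigma_n=O(1/\gamma)$. Multiplying (5.3) on the right by $(\Sigma F)^{-1}$ and by $N$ in turn, we find that

$$B(\Sigma F)^{-1}=X_1+O_*(\eta),\qquad\Sigma FN=X_1^T+O_*(\eta),\tag{5.4}$$

and therefore

$$\Sigma\Pi\Sigma^{-1}=X_1^TX_1+O_*(\eta).\tag{5.5}$$

Introduce the submultiplicative norm $\|\Xi\|_\Sigma=\max(\|\Xi\|,\|\Sigma\Xi\Sigma^{-1}\|)$, for which $\|\Pi\|_\Sigma\le2$. For $i\le j$, (5.5) gives $\Omega_{ij}-\Pi_{ij}=(\sigma_j/\sigma_i)O_*(\eta)$. For $i>j$, symmetry and (5.2) then give $\Omega_{ij}-\Pi_{ij}=O_*(\eta)$, and in this case $\sigma_i/\sigma_j\le1$. Consequently $\|\Omega-\Pi\|_\Sigma=O_*(\eta)$.

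In step 4, $W=\widetilde W+O_*(u)$, where $\widetilde W$ contains exact leading eigenvectors of a symmetric matrix $\Omega'=\Omega+O_*(u)$. Since $u\sigma_1/\sigma_n=O(\eta)$, we also have $\|\Omega'-\Pi\|_\Sigma=O_*(\eta)$. On the circle $|\zeta-1|=1/2$ the resolvent

$$(\zeta I-\Pi)^{-1}=\frac{\Pi}{\zeta-1}+\frac{I-\Pi}{\zeta}$$

has $\Sigma$-norm at most 10. By a Neumann series and contour integration, the spectral projector of $\Omega'$ for the interior of the circle is within $O_*(\eta)$ of $\Pi$ in this norm. In particular it has rank $p$. Since $\Omega'^2-\Omega'=O_*(\eta)$, all eigenvalues of $\Omega'$ are near 0 or 1, so this spectral projector is $\widetilde W\widetilde W^T$. Thus

$$\|\widetilde W\widetilde W^T-\Pi\|_\Sigma=O_*(\eta).\tag{5.6}$$

Now we show that the series defining $N_s$ converges. Let $c\in\mathbb R^p$ and $y=\Sigma\widetilde Wc$. By (5.5) and (5.6),

$$y=\Sigma\widetilde W\widetilde W^T\Sigma^{-1}y=X_1^TX_1y+O_*(\eta)\|y\|,$$

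so $\|y\|\le2\|X_1y\|$. Also $u\|c\|\le u\|y\|/\sigma_n=O(\eta)\|y\|$. From (5.4) and $G=X_1\Sigma W+O_*(u)$, both $BYc$ and $Gc$ equal $X_1y+O_*(\eta)\|y\|$. Hence $G$ and $BY$ are nonsingular, and

$$\|I-BYG^{-1}\|\le\rho.\tag{5.7}$$

Consider first $s=\infty$, for which $N_\infty=Y(BY)^{-1}$. The projector $\Pi'=FN_\infty BF^{-1}$ has the same range as $W$ and satisfies $\Pi\Pi'=\Pi$. By (5.6),

$$\Pi'-\Pi=(I-\Pi)\Pi'=O_*(\eta)\|\Pi'\|,$$

and so $\Pi'=\Pi+O_*(\eta)$. Since $BP_\infty=0$, we have $P_\infty^TA^TA=P_\infty^TJ^TJ$. Together with (5.2) this yields

$$F(I-M_\infty A)F^{-1}=I-(I-\Pi')(I-\Pi')^TH=\Pi+O_*(\eta).\tag{5.8}$$

Denote the iterates for $s=\infty$ by $\bar x_i$. They satisfy the constraint, so $\Pi F(x-\bar x_i)=0$. Moreover $M_\infty r=0$, because $A^Tr$ is orthogonal to $\operatorname{null}(B)$. By (5.8), each step multiplies $\|F(x-\bar x_i)\|$ by at most $\rho$. As $F(x-\bar x_0)=(I-\Pi')Fx$, we obtain

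$$\|x-\bar x_i\|=O(K\rho^i)\|x\|,\qquad\|b-A\bar x_i\|=O(\|x\|+\|r\|).\tag{5.9}$$

Finally we account for the truncation. We have $N_\infty=F^{-1}\Pi'FN=O(K^2)$ and $N_s=N_\infty(I-(I-BYG^{-1})^s)$. By (5.7),

$$N_s-N_\infty=O(K^2\rho^s),\qquad M_s-M_\infty=O(K^6\rho^s).$$

Once $K^7\rho^s$ is below a small constant, (5.8) gives $\|F(I-M_sA)F^{-1}\|\le2$. The recurrence

$$x_{i+1}-\bar x_{i+1}=(I-M_sA)(x_i-\bar x_i)+(M_s-M_\infty)(b-A\bar x_i)$$

then implies $\|x_i-\bar x_i\|=O(2^iK^7\rho^s)(\|x\|+\|r\|)$. Since $2\le1/\rho$, this bound and (5.9) give the required accuracy with $i,s=O(\Lambda)$. Each step of (5.1) takes $O(s)$ products and solves. □

To compare the two factorizations, let $K=30\sqrt{n/u}$ and $\tau=u$, with $m=n/2$, $p=3n/4$ and $n$ a multiple of 8. Suppose that $u\le n^{-c}$ for a sufficiently large constant $c$. Then $\rho\le u^{1/8}$, and Theorem 5.1 solves every zero residual problem with $\kappa\le K$ to relative error $u$ using a bounded number of products and solves. By Corollary 4.3 with $\epsilon=u/4$, every refinement of the null space method needs on the order of $n$ products for some such problem. Up to a constant, that is the number needed to read the whole of $A$.
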